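# How fast can a convergent projection method be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxations of the Douglas–Rachford algorithm are meant to be faster than alternating projections and still to converge when two nonconvex sets do not meet. We determine how far these aims are compatible for stationary projection methods. These are methods with fixed linear coefficients, any finite memory and any number of projections per iteration, subject to two nondegeneracy conditions. The *speed* $S$ of a method is its gain per projection over alternating projections on two lines whose angle tends to zero. Its *tolerance* $\nu^*$ is the supremum of the ratios gap/reach for which it converges from a uniform neighborhood of the best approximation pairs of closed subanalytic sets, one of which is bounded.

We prove that $S\nu^*\le1$ whenever $S>1$, and that inertial alternating projections attain equality at every such speed. If one set is affine, each set is used once per iteration and $S>2$, the sharp bound is $S\nu^*\le2$. Methods that store one point and project once onto each set are quadratically worse: $\nu^*\le2/(S-1)^2$ for $S>1$. Thao's relaxation $T_\lambda$ attains this order, and it has strictly larger tolerance than RAAR at every common speed $S>1$.

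## 1 Introduction

In phase retrieval and related problems one seeks a point close to two nonconvex sets $A$ and $B$ that usually do not intersect. Alternating projections never increase the gap, but they are slow. The Douglas–Rachford algorithm (DR) has no fixed points when the sets are disjoint. This has led to relaxations of DR, notably Luke's RAAR [10] and Thao's operator [18]
$$
T_\lambda=P_A\big((1+\lambda)P_B-\lambda\,\mathrm{Id}\big)-\lambda(P_B-\mathrm{Id}),\qquad 0\le\lambda<1 .
$$
Thao described the fixed points of $T_\lambda$ for disjoint convex sets and proved local linear convergence for intersecting nonconvex sets. He also observed that it seems to outperform RAAR.

Speed and convergence of such methods have mostly been studied separately. Rates and optimal parameters are known for subspaces [4, 17]. For inconsistent nonconvex problems, local convergence of RAAR and of a cyclic variant is known under metric subregularity [3, 11]. Damped DR and inertial methods converge under restrictions on their parameters [9, 12, 13, 15], and for DR splitting tight restrictions are given in [19]. Each of these results concerns a particular algorithm. They leave open whether a better choice of coefficients, more memory, or a periodic schedule of parameters could give speed at no cost in convergence.

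We show that it cannot, and we find the exact cost. The results are summarized below in terms of the speed $S$ and the tolerance $\nu^*$ (Definitions 3.2 and 3.3), for $S>1$.

| Method | Speed | Tolerance |
|---|---|---|
| any stationary method | $S$ | $\nu^*\le 1/S$ |
| inertial alternating projections | $1/(1-2\tau)$ | $\nu^*=1/S$ |
| one stored point, two projections | $S$ | $\nu^*\le 2/(S-1)^2$ |
| $T_\lambda$ | $1/(1-\lambda)$ | $\frac1{S(2S-1)}\le\nu^*\le\frac2{(2S-1)^2}$ |
| RAAR | $\beta/(1-\beta)$ | $\nu^*\le\frac{2}{4S^2-1}$ |

The first line is the main result. It implies that no stationary method faster than alternating projections converges for all pairs of compact sets. The proof starts from the way a method slides along two nearly parallel lines. If its steps are long enough, the lines can be replaced by scalloped curves that have the same normals at the points visited but never come closer to each other. Closing up these curves gives a periodic orbit. The third line has a different cause: these methods propel themselves along a double helix.

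We describe algorithms as linear systems with nonlinear feedback, following Lessard, Recht and Packard [8]. Cycles on roots of unity were used by Goujaud, Taylor and Dieuleveut [6] against the heavy-ball method for convex functions. The methods that attain our bounds are of known type [13, 14, 15], and we adapt their usual energy estimates to sets of positive reach. Line searches, safeguards and nonperiodic parameter sequences are outside the class considered here.

Section 2 contains notation and three lemmas. In Section 3 we define speed and tolerance and prove the general bound (Theorem 3.5) and its affine version (Theorem 3.7). Section 4 shows that both are attained. In Section 5 we prove convergence of $T_\lambda$ for inconsistent nonconvex problems without any subregularity assumption (Theorem 5.1), bound the tolerance of all operators of its type (Theorem 5.2), and compare it with RAAR (Corollary 5.3).

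## 2 Notation and preliminary results

Throughout, $\mathbb E$ is a Euclidean space, $P_A$ is the projector onto a nonempty closed set $A$, and $N_A(a)$ is the proximal normal cone. Thus $v\in N_A(a)$ if and only if $\langle v,a'-a\rangle\le C\|a'-a\|^2$ for some $C$ and all $a'\in A$ near $a$. The vector of ones is $\mathbf 1$.

The set $A$ has *reach at least* $1$ if
$$
2\langle v,a'-a\rangle\le\|v\|\,\|a'-a\|^2\qquad\forall a,a'\in A,\ v\in N_A(a).\tag{1}
$$
Equivalently, every point at distance less than $1$ from $A$ has a unique projection [5, 16]. Such a set is $(\varepsilon,\varepsilon)$-regular at each of its points, in the sense of [7, 18], for every $\varepsilon>0$. Since (1) passes to limits, $N_A$ has closed graph and equals the limiting normal cone. All our methods commute with dilations, so a gap $\nu$ at reach $1$ stands for a gap $\nu R$ at reach $R$.

We call $\{A,B\}$ *admissible* if both sets are nonempty, closed, subanalytic and of reach at least $1$, and at least one is bounded. A pair $(a,b)\in A\times B$ is *critical* if $b-a\in N_A(a)$ and $a-b\in N_B(b)$. It is a *best approximation pair* if $\|a-b\|=\operatorname{dist}(A,B)$. Best approximation pairs are critical, and the converse holds for convex sets.

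**Lemma 2.1.** *Let $A$ have reach at least $1$.*

1. *If $v\in N_A(a)$ and $\|v\|<1$, then $P_A(a+v)=\{a\}$.*
2. *For $\sigma<1$, $P_A$ is $(1-\sigma)^{-1}$-Lipschitz on $\{x:\operatorname{dist}(x,A)\le\sigma\}$.*

*Proof.* By (1), $\|a+v-a'\|^2\ge\|v\|^2+(1-\|v\|)\|a-a'\|^2$ for $a'\in A$. This gives the first claim. If $a\in P_Ax$ and $a'\in P_Ax'$, adding (1) at $a$ and at $a'$ gives $(1-\sigma)\|a-a'\|^2\le\langle x-x',a-a'\rangle$. This gives the second. ∎

For a sequence $(a_k,b_k)$ in $A\times B$ we write
$$
g_k=\|a_k-b_k\|,\quad \delta a_k=a_{k+1}-a_k,\quad \delta b_k=b_{k+1}-b_k,\quad \Delta_k^2=\|\delta a_k\|^2+\|\delta b_k\|^2 .
$$
The next lemma is a version of the standard finite length argument, see [1]. It uses the Łojasiewicz inequality [2, Theorem 3.1]: if $\Psi$ is subanalytic and continuous on its closed domain, then near each critical point $\bar w$ one has $|\Psi(w)-\Psi(\bar w)|^\alpha\le C\operatorname{dist}(0,\partial\Psi(w))$ for some $C$ and some $\alpha\in[\frac12,1)$.

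**Lemma 2.2.** *Let $\{A,B\}$ be admissible and $(a_k,b_k)\in A\times B$. Let $\mu\in[0,1)$, $r_0\ge0$ and $r_{k+1}=\mu r_k+\Delta_k$. Suppose there are numbers $E_k$ and $c,C>0$ such that, for all large $k$,*
$$
E_{k+1}\le E_k-c\Delta_k^2,\qquad g_k^2\le E_k\le g_k^2+Cr_k^2,
$$
$$
\operatorname{dist}(b_k-a_k,N_A(a_k))+\operatorname{dist}(a_k-b_k,N_B(b_k))\le Cr_k .
$$
*Then $r_k\to0$ and $(a_k,b_k)$ converges to a critical pair.*

*Proof.* We have $r_{k+1}^2\le\mu r_k^2+\Delta_k^2/(1-\mu)$. Hence $V_k=E_k+\frac c2(1-\mu)r_k^2$ satisfies
$$
V_k-V_{k+1}\ge c'(\Delta_k^2+r_k^2)\ge 2c'\Delta_kr_k
$$
for some $c'>0$ and all large $k$. So $r_k\to0$, and $V_k$ and $g_k^2$ have a common limit $V_*$. The sequence is bounded, and its cluster points are critical pairs with squared gap $V_*$.

Apply the Łojasiewicz inequality to the function equal to $\|a-b\|^2$ on $A\times B$ and to $+\infty$ elsewhere. Covering the cluster set by finitely many neighborhoods, we get $(V_k-V_*)^\alpha\le C'r_k$ for large $k$ and some $\alpha\in[\frac12,1)$. If $V_k=V_*$ for a large $k$, the sequence is constant from then on. Otherwise concavity gives
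$$
(V_k-V_*)^{1-\alpha}-(V_{k+1}-V_*)^{1-\alpha}\ge(1-\alpha)\frac{V_k-V_{k+1}}{C'r_k}\ge c''\Delta_k .
$$
Thus $\sum_k\Delta_k<\infty$. ∎

The last lemma supplies the scalloped boundaries.

**Lemma 2.3.** *Let $Z=Z+1\subset\mathbb R$ be nonempty, with at most $l$ points in $[0,1)$. Let $\gamma>0$ and $0\le h<\gamma/(2l)$. There is a continuous, $1$-periodic, piecewise quadratic function $\psi$ such that $\psi(X)+\gamma X^2/2$ is convex and*
$$
\psi'_-(X)<-h<\psi'_+(X)\qquad\forall X\in Z .
$$

*Proof.* Let $[X_j,X_j+\ell_j]$ be the intervals between consecutive points of $Z$ in one period. Then $\sum\ell_j=1$ and $\sum\ell_j^2\ge1/l$, so
$$
t:=\frac12+\frac{h}{\gamma\sum\ell_j^2}\in\Big[\frac12,1\Big).
$$
On the $j$th interval put $\psi'(X)=-h+\gamma\big(t\ell_j-(X-X_j)\big)$. The integral of $\psi'$ over a period is $-h+\gamma(t-\frac12)\sum\ell_j^2=0$. On each interval $\psi''=-\gamma$, and $\psi'$ starts above $-h$ and ends below $-h$. In particular all jumps of $\psi'$ are upward. ∎

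## 3 Projection methods as fixed point operators

Fix labels $C_1,\dots,C_m\in\{A,B\}$, of which $m_A\ge1$ equal $A$ and $m_B\ge1$ equal $B$. Let $F,G,K,L$ be real matrices of sizes $n\times n$, $n\times m$, $m\times n$ and $m\times m$. Assume that $L$ is strictly lower triangular and that
$$
F\mathbf 1+G\mathbf 1=\mathbf 1,\qquad K\mathbf 1+L\mathbf 1=\mathbf 1 .
$$
An *orbit* is a sequence of states $x_k\in\mathbb E^n$, with queries $y_k\in\mathbb E^m$ and projections $z_k\in\mathbb E^m$, such that
$$
y_k=Kx_k+Lz_k,\qquad z_{k,j}\in P_{C_j}(y_{k,j}),\qquad x_{k+1}=Fx_k+Gz_k .\tag{2}
$$
So the method stores $n$ points and forms only fixed affine combinations of points it already has. A periodic schedule is covered by taking one period as one iteration.

For $a,b\in\mathbb E$, let $z(a,b)\in\mathbb E^m$ have entry $a$ where $C_j=A$ and entry $b$ where $C_j=B$. If $I-F$ is invertible, define the *rest state* and the *transfer matrix*
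$$
x(a,b)=(I-F)^{-1}Gz(a,b),\qquad H(\xi)=L+K(\xi I-F)^{-1}G .
$$
Then $H(1)\mathbf 1=\mathbf 1$. When $x=x(a,b)$ and $z=z(a,b)$, the $j$th query is
$$
a+\kappa_j(b-a)\ \text{ if }C_j=A,\qquad b+\kappa_j(a-b)\ \text{ if }C_j=B,\qquad \kappa_j:=\sum_{l:\,C_l\ne C_j}H_{jl}(1).\tag{3}
$$

**Definition 3.1 (stationary method).** The iteration (2) is a *stationary method* if $I-F$ is invertible and $\kappa_j\neq0$ for all $j$.

Both conditions concern the problem in which $A$ and $B$ are two distinct points. The first says that the method then has a unique fixed point. The second says that at this fixed point no query already lies in the set onto which it is projected. DR fails the first condition. Alternating projections, $T_\lambda$, and RAAR with $0<\beta<1$ satisfy both.

**Definition 3.2 (speed).** When $A,B\subset\mathbb R^2$ are lines through $0$ at angle $\theta$, the map $x_k\mapsto x_{k+1}$ is linear. Let $\rho(\theta)$ be its spectral radius. The *speed* of the method is
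$$
S=\limsup_{\theta\downarrow0}\frac{1-\rho(\theta)}{m\theta^2/2}.
$$

Alternating projections have $m=2$ and $\rho(\theta)=\cos^2\theta$, so their speed is $1$. If $S=\infty$, we read $1/S$ as $0$.

An orbit *succeeds* if $x_k$ converges and $z_k\to z(a,b)$ for a critical pair $(a,b)$. In that case $x_k\to x(a,b)$, and $a$ and $b$ are projections of the respective points in (3).

**Definition 3.3 (tolerance).** A method *tolerates* $\nu>0$ if there is $\delta>0$ with the following property. For every admissible $\{A,B\}$ with $\operatorname{dist}(A,B)\le\nu$, in any Euclidean space, and every best approximation pair $(\bar a,\bar b)$, all orbits with $\|x_0-x(\bar a,\bar b)\|<\delta$ succeed. The *tolerance* $\nu^*$ is the supremum of these $\nu$, or $0$ if there are none. Restricting $B$ to affine sets defines the *affine tolerance* $\nu^*_{\rm aff}$.

Only local convergence is required. The radius $\delta$ may be very small, but it may not depend on the sets.

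We first collect what can be learned from problems on the real line. Put $d=-H'(1)\mathbf 1$, and let $H_{BB}$ be the block of $H$ whose rows and columns have label $B$.

**Lemma 3.4.** *Suppose a stationary method with $S>0$ tolerates $\nu\in(0,1)$. Then:*

1. *$0<\kappa_j\le1/\nu$ for all $j$.*
2. *$\ker(I-H(1))=\mathbb R\mathbf 1$, and $I-H_{BB}(1)$ is invertible.*
3. *There is $f\in[0,1/(mS)]$ such that, whenever $f_A+f_B=2f$, some $w\in\mathbb R^m$ solves*
$$
(I-H(1))w+d=(f_{C_j}\kappa_j)_{j=1}^m .\tag{4}
$$

*If $\nu$ is tolerated only for affine $B$, the same holds with statement 1 restricted to $C_j=A$.*

*Proof.* 1. Let $C_j=A$. For $A=[\nu,\nu+1]$ and $B=\{0\}$ the only critical pair is $(\nu,0)$. Success forces $\nu\in P_A(\nu-\kappa_j\nu)$. So $\kappa_j\ge0$, and hence $\kappa_j>0$.

Next take $A=\{-1,1\}$, which has reach $1$, and $B=\{1-\nu\}$. A limit pair has $a=\pm1$ and $|a-b|\ge\nu$. Its query is $a(1-\kappa_j|a-b|)$, which projects to $a$ only if $\kappa_j\nu\le1$. For $C_j=B$, exchange the sets.

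2. Let $H(1)w=w$, and take $A=[-1,1]$, $B=\mathbb R$. For small $\epsilon>0$, the choice $y=z=\epsilon w$, $x=(I-F)^{-1}Gz$ is a constant orbit near $x(0,0)$. It must succeed, and all critical pairs have $a=b$. So $w\in\mathbb R\mathbf 1$.

If $H_{BB}(1)w_B=w_B$, take $A=\{0\}$ and $B=\mathbb R$. Let $z$ equal $\epsilon w_B$ at the labels $B$ and $0$ elsewhere. This again gives a constant orbit, and success forces $w_B=0$.

3. Let $e_A,e_B$ be unit vectors spanning two lines, with $c=\langle e_A,e_B\rangle=\cos\theta$. Obtain $H_c$ from $H$ by multiplying the entries with $C_j\ne C_l$ by $c$. Suppose $\xi$ is near $1$ and $H_c(\xi)w=w\ne0$. Put $z_j=w_je_{C_j}$ and $x=(\xi I-F)^{-1}Gz$. The queries $H(\xi)z$ project to $z$, so one iteration maps $x$ to $\xi x$. Moreover $x\neq0$, since $x=0$ would give $z=0$ by triangularity. Hence every zero $\xi$ near $1$ of
$$
\chi(\xi,c)=\det(I-H_c(\xi))
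$$
satisfies $|\xi|\le\rho(\theta)$.

By statement 2, the adjugate of $I-H(1)$ is $\mathbf 1\pi^{\mathsf T}$, where $\pi\ne0$ spans the left kernel. Jacobi's formula gives $\partial_\xi\chi(1,1)=\pi^{\mathsf T}d$ and $\partial_c\chi(1,1)=-\pi^{\mathsf T}\kappa$.

If $\pi^{\mathsf T}d=0$, put $f=0$. Otherwise the implicit function theorem gives a zero
$$
\xi=1-(1-c)\,\pi^{\mathsf T}\kappa/\pi^{\mathsf T}d+o(1-c),
$$
and therefore
$$
mS\le\pi^{\mathsf T}\kappa/\pi^{\mathsf T}d .\tag{5}
$$
In this case put $f=\pi^{\mathsf T}d/\pi^{\mathsf T}\kappa$. In both cases $0\le f\le1/(mS)$ and $\pi^{\mathsf T}d=f\,\pi^{\mathsf T}\kappa$.

The matrix $I-H(1)$ maps the indicator vector of the labels $A$ to the vector with entries $\kappa_j$ at the labels $A$ and $-\kappa_j$ at the labels $B$. Thus the sums of $\pi_j\kappa_j$ over the two labels are equal. The right side of (4) therefore has inner product $\frac12(f_A+f_B)\pi^{\mathsf T}\kappa=\pi^{\mathsf T}d$ with $\pi$. This is the solvability condition for (4). ∎

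We can now prove the main result.

**Theorem 3.5 (speed limit).** *Every stationary method with speed $S>1$ has tolerance $\nu^*\le1/S$.*

*Proof.* Otherwise the method tolerates some $\nu\in(1/S,1)$, with a radius $\delta$. Choose $g\in(0,\nu)$ and $\gamma\in(0,1)$ with $g\gamma>1/S$. Apply Lemma 3.4 with
$$
f_A=2fm_B/m,\qquad f_B=2fm_A/m,
$$
and let $w$ solve (4). Since $4m_Am_B\le m^2$,
$$
m_Af_A=m_Bf_B\le\frac{fm}2\le\frac1{2S}<\frac{g\gamma}2 .\tag{6}
$$
For $C\in\{A,B\}$, Lemma 2.3 therefore applies to $Z_C=\{w_j+k: C_j=C,\ k\in\mathbb Z\}$ and $h_C=f_C/g$. Let $\psi_C$ be the resulting function. We shall first choose a small step $s>0$ and then a large period $M$.

*Step 1: two scalloped strips.* Define
$$
A_0=\{(X,Y): g+s^2\psi_A(X/s)\le Y\le2g\},\qquad B_0=\{(X,Y):-g\le Y\le-s^2\psi_B(X/s)\}.
$$
On the scalloped sides, the normal cones are generated by $(s\psi'_{A,\pm}(X/s),-1)$ and by $(s\psi'_{B,\pm}(X/s),1)$, respectively. The convexity in Lemma 2.3 gives
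$$
2\langle v,p'-p\rangle\le\gamma\|v\|\,\|p'-p\|^2\tag{7}
$$
for points $p,p'$ of either strip and normals $v$ at $p$. On the straight sides the left side of (7) is nonpositive.

Put $Y_j=g+s^2\psi_A(w_j)$ if $C_j=A$, and $Y_j=-s^2\psi_B(w_j)$ if $C_j=B$. Each point $p_{k,j}=(s(k+w_j),Y_j)$ is a corner of its strip. Consider
$$
v_j=\big(-sf_{C_j}\kappa_j,\ (H(1)Y-Y)_j\big)=\kappa_jg\,\big(-sh_{C_j},\ \mp1+O(s^2)\big),
$$
where the upper sign is for $C_j=A$. The inequalities in Lemma 2.3 are strict, and $0<\kappa_jg<1$. So for small $s$ the vector $v_j$ lies in the interior of the normal cone at $p_{k,j}$, and $\|v_j\|<1$.

*Step 2: wrapping the strips around a cylinder.* For an integer $M$ put $\varrho=Ms/(2\pi)$ and
$$
W(X,Y)=(\varrho e^{\mathrm iX/\varrho},Y)\in\mathbb C\times\mathbb R,\qquad A=W(A_0),\quad B=W(B_0).
$$
These sets are compact and subanalytic. The derivative $DW$ is an isometric embedding, and the second derivative of $W$ has norm $1/\varrho$. By Taylor's formula, a vector $u$ is a proximal normal at $W(p)$ if and only if $DW(p)^{\mathsf T}u$ is a proximal normal of the strip at $p$. For such $u$, (7) gives
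$$
2\langle u,W(p')-W(p)\rangle\le(\gamma+1/\varrho)\|u\|\,\|p'-p\|^2 .
$$
Inequality (1) is automatic for points at distance at least $2$. For closer points we can choose $p'$ with $\|p'-p\|=(1+o(1))\|W(p')-W(p)\|$, uniformly as $M\to\infty$. Since $\gamma<1$, both sets have reach at least $1$ for large $M$.

*Step 3: a periodic orbit.* Let $\xi=e^{2\pi\mathrm i/M}=e^{\mathrm is/\varrho}$ and $\hat z_j=\varrho e^{\mathrm isw_j/\varrho}$. For large $M$, $\xi$ is not an eigenvalue of $F$. Define
$$
z_k=(\xi^k\hat z,\,Y),\qquad x_k=\big(\xi^k(\xi I-F)^{-1}G\hat z,\ (I-F)^{-1}GY\big),\qquad y_k=\big(\xi^kH(\xi)\hat z,\ H(1)Y\big).
$$
These satisfy the two linear equations in (2), and $z_{k,j}=W(p_{k,j})$. As $M\to\infty$,
$$
\hat z=\varrho\mathbf 1+\mathrm isw+O(1/\varrho),\qquad \varrho\,(H(\xi)\mathbf 1-\mathbf 1)\to-\mathrm isd .
$$
By (4),
$$
H(\xi)\hat z-\hat z\to-\mathrm is\big(d+(I-H(1))w\big)=-\mathrm is\,(f_{C_j}\kappa_j)_j .\tag{8}
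$$
Hence $DW(p_{0,j})^{\mathsf T}(y_{0,j}-z_{0,j})\to v_j$ and $\|y_{0,j}-z_{0,j}\|\to\|v_j\|<1$.

By Steps 1 and 2, for large $M$ the vector $y_{0,j}-z_{0,j}$ lies in the interior of $N_{C_j}(z_{0,j})$. Lemma 2.1 gives $P_{C_j}(y_{0,j})=\{z_{0,j}\}$. Both sets are invariant under rotation by $\xi$, so the same holds for all $k$. We have constructed an orbit whose projections have period $M$. It does not succeed.

*Step 4: the orbit starts near a rest state.* In this step the constants in $O(\cdot)$ do not depend on $s$ or on large $M$. Let $a^\circ=(\varrho,g)$ and $b^\circ=(\varrho,0)$. We have $\varrho|\xi-1|\le s$ and $(I-F)^{-1}G\mathbf 1=\mathbf 1$, so $x_0=x(a^\circ,b^\circ)+O(s)$.

Also $\operatorname{dist}(A,B)=g+O(s^2)$. Points of $A$ have height at least $g-O(s^2)$, and points of $B$ have height at most $O(s^2)$. So the two points of a best approximation pair have heights $g+O(s^2)$ and $O(s^2)$, and their horizontal parts differ by $O(s)$. After rotation by a power of $\xi$, such a pair $(\bar a,\bar b)$ lies within $O(s)$ of $(a^\circ,b^\circ)$.

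For small $s$ we obtain $\operatorname{dist}(A,B)\le\nu$ and $\|x_0-x(\bar a,\bar b)\|<\delta$. This contradicts the choice of $\delta$. ∎

**Remark 3.6.** The projectors are constant near the queries of the cycle, so the iteration is affine there with linear part $F$. If $F$ has spectral radius less than $1$, the cycle therefore attracts an open set of starting points. The cycle also survives if $A$ and $B$ are replaced by the finitely many points that it visits.

In phase retrieval and in product space formulations, one set is often affine. The scallops must then all be placed on the other set.

**Theorem 3.7 (affine speed limit).** *If a stationary method has $S>4m_A/m$, then $\nu^*_{\rm aff}\le4m_A/(mS)$. In particular, $\nu^*_{\rm aff}\le2/S$ if $m_A=m_B$ and $S>2$.*

*Proof.* Suppose $\nu\in(4m_A/(mS),1)$ is tolerated for affine $B$. Choose $g<\nu$ and $\gamma<1$, both positive, with $g\gamma>4m_A/(mS)$. Repeat the preceding proof with $f_A=2f$ and $f_B=0$. Then $m_Af_A<g\gamma/2$, so $A$ can be constructed as before. Take $B=\mathbb C\times\{0\}$, and $Y_j=0$ for $C_j=B$.

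By (8), the entries of $H(\xi)\hat z-\hat z$ with label $B$ tend to $0$. Since $I-H_{BB}(1)$ is invertible, an $o(1)$ change in the corresponding entries of $\hat z$ makes them vanish exactly. For $C_j=B$, the vector $y_{k,j}-z_{k,j}$ is then vertical, so $z_{k,j}=P_By_{k,j}$. The limit (8) is unchanged. The argument for the labels $A$ and Step 4 apply as before. ∎

## 4 Methods that attain the bounds

For $0<\tau<\frac12$, consider the inertial alternating projections
$$
b_{k+1}\in P_B\big(a_k+\tau(b_k-b_{k-1})\big),\qquad a_{k+1}\in P_A\big(b_{k+1}+\tau(a_k-a_{k-1})\big).\tag{9}
$$
With the state $(a_k,b_k,a_{k-1},b_{k-1})$, the matrix $F$ is nilpotent and $\kappa_1=\kappa_2=1$. So (9) is a stationary method.

**Theorem 4.1 (sharpness).** *Let $\{A,B\}$ be admissible, $g=\operatorname{dist}(A,B)$ and $(a_0,b_0)\in A\times B$. Put $E_k=g_k^2+\tau\Delta_{k-1}^2$. If*
$$
\sigma:=\sqrt{E_0}+\sqrt{\tau(E_0-g^2)}<1-2\tau,
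$$
*then the orbit of (9) succeeds. The method has $S=1/(1-2\tau)$ and $\nu^*=1/S$.*

*Proof.* Suppose $E_k\le E_0$. The normal $p=a_k+\tau\,\delta b_{k-1}-b_{k+1}$ has length equal to the distance from the query to $B$. Comparing with $b_k$ gives $\|p\|\le g_k+\tau\|\delta b_{k-1}\|\le\sigma$. By (1), $-2\langle p,\delta b_k\rangle\le\sigma\|\delta b_k\|^2$. We expand this and use $2\langle\delta b_{k-1},\delta b_k\rangle\le\|\delta b_{k-1}\|^2+\|\delta b_k\|^2$ to get
$$
\|a_k-b_{k+1}\|^2+\tau\|\delta b_k\|^2\le g_k^2+\tau\|\delta b_{k-1}\|^2-(1-2\tau-\sigma)\|\delta b_k\|^2 .
$$
The energy after this half step is still at most $E_0$. The same argument therefore applies to the projection onto $A$, and it gives
$$
E_{k+1}\le E_k-(1-2\tau-\sigma)\Delta_k^2 .
$$
The two normals differ from $\pm(a_{k+1}-b_{k+1})$ by at most $\Delta_k+\Delta_{k-1}$. Lemma 2.2 with $\mu=\frac12$ shows that the orbit succeeds.

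Now let $g\le\nu<1-2\tau$, and start within $\delta$ of the rest state at a best approximation pair. By Lemma 2.1, after one iteration the state is within $O(\delta)$ of that rest state, and $(a_1,b_1)\in A\times B$. The constant depends only on $\nu$ and $\tau$. From this state $\sigma\le\nu+O(\sqrt\delta)$, so $\nu$ is tolerated. Thus $\nu^*\ge1-2\tau$.

On two lines, the nonzero eigenvalues are the roots of
$$
(\xi^2-\tau\xi+\tau)^2=\xi^3\cos^2\theta .
$$
For $\theta=0$, write $\xi=\zeta^{-2}$. With a suitable sign of $\zeta$, the equation becomes $(1-\zeta)(1-\tau\zeta^2(1+\zeta))=0$. The second factor has no zero with $|\zeta|\le1$, so $\xi=1$ is the only root with $|\xi|\ge1$. It is simple, and for small $\theta$ it moves to $1-\theta^2/(1-2\tau)+O(\theta^4)$. Hence $S=1/(1-2\tau)$, and Theorem 3.5 gives $\nu^*=1/S$. ∎

For affine $B$ and $\frac12<\tau<1$, consider instead
$$
b_k=P_Ba_k,\qquad a_{k+1}\in P_A\big(b_k+\tau(b_k-b_{k-1})\big).\tag{10}
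$$
The state is $(a_k,b_{k-1})$, with $F=0$ and $\kappa_1=\kappa_2=1$. In phase retrieval this is the fast Griffin–Lim algorithm [14]. For its convergence when $\tau<\frac12$, see [12].

**Theorem 4.2 (affine sharpness).** *Let $\{A,B\}$ be admissible with $B$ affine, and let $a_0\in A$, $b_{-1}\in B$. Put $E_k=g_k^2+\tau\|\delta b_{k-1}\|^2$. If $\sigma:=\sqrt{E_0}<2(1-\tau)$, then the orbit of (10) succeeds. The method has $S=1/(1-\tau)$ and $\nu^*_{\rm aff}=2/S$.*

*Proof.* Suppose $E_k\le E_0$, and let $q=b_k+\tau\,\delta b_{k-1}-a_{k+1}$. Comparing with $a_k$ and using $a_k-b_k\perp\delta b_{k-1}$ gives $\|q\|^2\le g_k^2+\tau^2\|\delta b_{k-1}\|^2\le\sigma^2$. Thus $-2\langle q,\delta a_k\rangle\le\sigma\|\delta a_k\|^2$. Since $B$ is affine,
$$
\|a_{k+1}-b_k\|^2=g_{k+1}^2+\|\delta b_k\|^2,\qquad\langle\delta b_{k-1},\delta a_k\rangle=\langle\delta b_{k-1},\delta b_k\rangle,\qquad\|\delta b_k\|\le\|\delta a_k\| .
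$$
Expanding as before,
$$
E_{k+1}\le E_k+(2\tau-1)\|\delta b_k\|^2-(1-\sigma)\|\delta a_k\|^2\le E_k-(2-2\tau-\sigma)\|\delta a_k\|^2 .
$$
The normal $q$ differs from $b_{k+1}-a_{k+1}$ by at most $\Delta_k+\Delta_{k-1}$, and $a_k-b_k\in N_B(b_k)$. So Lemma 2.2 applies with $\mu=\frac12$.

If we start within $\delta$ of a rest state with gap $g\le\nu<2(1-\tau)$, Lemma 2.1 gives $E_1\le g^2+O(\delta)$. Hence $\nu^*_{\rm aff}\ge2(1-\tau)$.

On two lines, the nonzero eigenvalues are the roots of
$$
\xi^2-(1+\tau)\xi\cos^2\theta+\tau\cos^2\theta .\tag{11}
$$
They are $\tau+O(\theta^2)$ and $1-\theta^2/(1-\tau)+O(\theta^4)$. So $S=1/(1-\tau)>2$, and Theorem 3.7 completes the proof. ∎

## 5 Applications to relaxations of the Douglas–Rachford algorithm

For an orbit of $T_\lambda$ we write
$$
b_k\in P_Bx_k,\quad p_k=x_k-b_k,\quad a_k\in P_A(b_k-\lambda p_k),\quad q_k=b_k-\lambda p_k-a_k .
$$
Then $p_k\in N_B(b_k)$, $q_k\in N_A(a_k)$ and $x_{k+1}=a_k+\lambda p_k=b_k-q_k$. It follows that
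$$
p_{k+1}-\lambda p_k=a_k-b_{k+1},\qquad q_{k+1}-\lambda q_k=b_{k+1}-a_{k+1}+\lambda\,\delta b_k .\tag{12}
$$
These identities make the gap itself a descent function.

**Theorem 5.1 (convergence of $T_\lambda$).** *Let $\{A,B\}$ be admissible and $0\le\lambda<1$. Suppose that*
$$
\Gamma:=\max\{g_0,(1-\lambda)\|p_0\|\}<\frac{(1-\lambda)^2}{1+\lambda}.
$$
*Then $g_k$ is nonincreasing, $(a_k,b_k)$ converges to a critical pair $(a,b)$, and $x_k\to b+(a-b)/(1-\lambda)$. This applies to every $x_0\in B$ with $\operatorname{dist}(x_0,A)<(1-\lambda)^2/(1+\lambda)$. Moreover $\nu^*\ge(1-\lambda)^2/(1+\lambda)$.*

*Proof.* Put $\sigma=\Gamma/(1-\lambda)$ and $\epsilon=1-\lambda-(1+\lambda)\sigma>0$. Assume inductively that $g_k\le\Gamma$ and $\|p_k\|\le\sigma$. Then
$$
\|q_k\|\le\Gamma+\lambda\sigma=\sigma,\qquad \|p_{k+1}\|\le\|x_{k+1}-b_k\|=\|q_k\|\le\sigma .
$$
Applying (1) at $b_{k+1}$ and at $b_k$ gives
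$$
2\langle p_{k+1}-\lambda p_k,\delta b_k\rangle\ge-(1+\lambda)\sigma\|\delta b_k\|^2 .
$$
By (12), this is
$$
\|a_k-b_{k+1}\|^2\le g_k^2-(\lambda+\epsilon)\|\delta b_k\|^2 .
$$
Hence $\|q_{k+1}\|\le\|b_{k+1}-\lambda p_{k+1}-a_k\|\le\Gamma+\lambda\sigma=\sigma$. We can now apply (1) at $a_{k+1}$ and $a_k$ in the same way. With (12) this gives
$$
g_{k+1}^2\le\|a_k-b_{k+1}\|^2-(\lambda+\epsilon)\|\delta a_k\|^2+2\lambda\langle\delta a_k,\delta b_k\rangle .
$$
Combining the two estimates,
$$
g_{k+1}^2\le g_k^2-\lambda\|\delta a_k-\delta b_k\|^2-\epsilon\Delta_k^2 .
$$
This closes the induction.

Let $e_k=(1-\lambda)p_k-(a_k-b_k)$. Then
$$
(1-\lambda)q_k-(b_k-a_k)=-\lambda e_k,\qquad e_{k+1}=\lambda e_k+\lambda\,\delta b_k-\delta a_k .
$$
With $\mu=\lambda$ and $r_0=\|e_0\|$ we have $\|e_k\|\le2r_k$. Lemma 2.2 with $E_k=g_k^2$ gives convergence to a critical pair. Since $e_k\to0$, the limit of $x_k=b_k+p_k$ is as stated.

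If $x_0\in B$, then $p_0=0$ and $g_0=\operatorname{dist}(x_0,A)$. Finally, let $x_0$ be within $\delta$ of the rest state at a best approximation pair with gap $g\le\nu<(1-\lambda)^2/(1+\lambda)$. The normals at that rest state have length $g/(1-\lambda)<1$. Lemma 2.1 gives $\Gamma\le\nu+O(\delta)$, with a constant depending only on $\nu$ and $\lambda$. So $\nu$ is tolerated. ∎

The square in Theorem 5.1 cannot be avoided by any operator of this type. Up to naming the sets, a stationary method with $n=1$ and $m=2$ has the form
$$
b\in P_Bx,\qquad a\in P_A\big((1+\eta)b-\eta x\big),\qquad x^+=\varphi x+ua+(1-\varphi-u)b,\tag{13}
$$
with $\varphi\ne1$. Its constants in (3) are
$$
\kappa_B=\frac u{1-\varphi},\qquad\kappa_A=1+\eta\kappa_B .
$$
The operator $T_\lambda$ has $(\varphi,u,\eta)=(\lambda,1,\lambda)$, and RAAR has $(\varphi,u,\eta)=(\beta,\beta,1)$.

**Theorem 5.2 (methods that store one point).** *Let (13) be a stationary method with $S>1$ and $\nu^*>0$. Then $Q:=(2\kappa_A-1)(2\kappa_B-1)>(S-1)^2$ and*
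$$
\nu^*\le\frac2Q<\frac2{(S-1)^2}.
$$

*Proof.* Put $D=1/(1-\varphi)$. In the notation of Lemma 3.4 we have $d=(D,-\eta D)$, and we may take $\pi=(\kappa_A,\kappa_B)$. So $\pi^{\mathsf T}d=D\ne0$, and (5) gives
$$
S\le(1-\varphi)\kappa_A\kappa_B=u\kappa_A .
$$
For $A=\{0\}$, $B=\mathbb R$ the iteration is $x^+=(1-u)x$. For $A=\mathbb R$, $B=\{0\}$ it is $x^+=(1-(1-\varphi)\kappa_A)x$. Both must converge to $0$, so $u<2$ and $(1-\varphi)\kappa_A<2$. Since $\kappa_A,\kappa_B>0$, we get $S<2\kappa_A$ and $S<2\kappa_B$. Hence $Q>(S-1)^2$.

Suppose now that some $\nu>2/Q$ is tolerated. By Theorem 3.5, $\nu<1$, so $Q>2$. Fix $r$ with $1/Q<r<\nu/2$, and put $c_0=r\sqrt Q$. Then $c_0>r$ and $c_0^2>r$.

*Step 1: a closed double helix.* For an integer $M$ and $c$ near $c_0$, let $A,B\subset\mathbb C^2$ be the closed curves
$$
a(t)=(Mc\,e^{\mathrm it/M},\,re^{\mathrm it}),\qquad b(t)=(Mc\,e^{\mathrm it/M},\,-re^{\mathrm it}).
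$$
Both are orbits of the rotations $U_t=\operatorname{diag}(e^{\mathrm it/M},e^{\mathrm it})$. Since $M|\sin(t/2M)|\ge|\sin(t/2)|$,
$$
\|a(t)-b(0)\|^2\ge4c^2\sin^2(t/2)+4r^2\cos^2(t/2)\ge4r^2 .
$$
So $\operatorname{dist}(A,B)=2r<\nu$, and $(a(0),b(0))$ is a best approximation pair.

To check (1), it suffices by symmetry to consider $v\perp a'(0)$ and $|t|\le\pi M$ with $\|a(t)-a(0)\|<2$. Then $|t|\le\pi/c$, and as $M\to\infty$,
$$
\|a(t)-a(0)\|^2\ge(1-o(1))c^2t^2,\qquad2\langle v,a(t)-a(0)\rangle\le(r+c/M)\|v\|t^2 .
$$
Because $r<c_0^2$, we can fix $M$ so that both curves have reach at least $1$ for all $c$ near $c_0$.

*Step 2: an orbit that moves at constant speed.* For small $\omega\neq0$ and a real $\vartheta$, put
$$
b_k=b(k\omega),\qquad a_k=a(k\omega+\vartheta\omega),\qquad x_k=(U_\omega-\varphi I)^{-1}\big(ua_k+(1-\varphi-u)b_k\big).
$$
These satisfy the last equation in (13). Let $p=x_0-b_0$ and $q=b_0-\eta p-a_0$. By rotation invariance and Lemma 2.1, we have an orbit provided that
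$$
\langle p,b'(0)\rangle=0,\qquad\langle q,a'(\vartheta\omega)\rangle=0,\qquad\|p\|<1,\quad\|q\|<1 .\tag{14}
$$
Put $v=(\mathrm ic,\ \mathrm i(2\kappa_B-1)r)$. Expansion in $\omega$ gives
$$
p=\kappa_B(a_0-b_0)-\omega Dv+O(\omega^2),\qquad q=-\kappa_A(a_0-b_0)+\omega\eta Dv+O(\omega^2).
$$
The inner products of $a_0-b_0$ with $b'(0)$ and with $a'(\vartheta\omega)$ both equal $\vartheta\omega(c^2-r^2)+O(\omega^2)$. Consequently
$$
\Phi_B=\frac{\langle p,b'(0)\rangle}{\omega\kappa_B},\qquad \Phi_A=\frac{\langle q,a'(\vartheta\omega)\rangle}{\omega\kappa_A}
$$
extend analytically to $\omega=0$, where
$$
\Phi_B=\vartheta(c^2-r^2)-\frac D{\kappa_B}\big(c^2-(2\kappa_B-1)r^2\big),\qquad
\Phi_A=-\vartheta(c^2-r^2)+\frac{\eta D}{\kappa_A}\big(c^2+(2\kappa_B-1)r^2\big).
$$
Using $\eta\kappa_B=\kappa_A-1$, we find at $\omega=0$ that
$$
\Phi_A+\Phi_B=\frac D{\kappa_A\kappa_B}\,(Qr^2-c^2).
$$
Thus $\Phi_B$ and $\Phi_A+\Phi_B$ vanish at $c=c_0$ and a suitable $\vartheta_0$. Their Jacobian with respect to $(\vartheta,c)$ is triangular there, with nonzero diagonal. The implicit function theorem solves both equations in (14) for all small $\omega$.

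As $\omega\to0$, we have $\|p\|\to2r\kappa_B$ and $\|q\|\to2r\kappa_A$. Both limits are less than $1$ by Lemma 3.4. So for small $\omega\neq0$ we obtain an orbit that does not converge and that starts within $O(\omega)$ of $x(a(0),b(0))$. This contradicts the assumption that $\nu$ is tolerated. ∎

**Corollary 5.3 ($T_\lambda$ and RAAR).** *Let $S>1$. The operator $T_\lambda$ with $\lambda=1-1/S$ and RAAR with $\beta=S/(S+1)$ both have speed $S$, and*
$$
\nu^*(\mathrm{RAAR})\le\frac2{4S^2-1}<\frac1{S(2S-1)}\le\nu^*(T_\lambda)\le\frac2{(2S-1)^2}.
$$
*In particular, $\nu^*(T_\lambda)\sim\frac12(1-\lambda)^2$ as $\lambda\uparrow1$.*

*Proof.* On two lines, the characteristic polynomial of $T_\lambda$ is (11) with $\tau=\lambda$. That of RAAR is
$$
\xi^2-(1-\beta+2\beta\cos^2\theta)\xi+\beta\cos^2\theta ,
$$
see also [17]. The speeds are therefore $1/(1-\lambda)$ and $\beta/(1-\beta)$. For $T_\lambda$ we have $\kappa_A=\kappa_B=S$. For RAAR we have $\kappa_B=S$ and $\kappa_A=S+1$. The upper bounds follow from Theorem 5.2, and the lower bound from Theorem 5.1. ∎

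Corollary 5.3 gives a precise sense in which $T_\lambda$ improves on RAAR. It does not cover the sparse feasibility experiment of [18], since sparsity sets do not have positive reach. It also determines the tolerance of $T_\lambda$ only up to the factor $2S/(2S-1)$, and the exact value remains open.
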